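# Complexity of Stable Route Flow Selection for the Traffic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stable user equilibrium (UE) route flow can be selected by maximizing a demand-weighted sum of the terms $\phi(s_p)$, where $s_p$ is the share of route $p$ in the demand of its origin-destination pair and $\phi$ is strictly concave. This paper asks for which $\phi$ the selection can be computed efficiently, given the UE link flows and link costs. It answers the question for every semialgebraic $\phi$ with rational coefficients. If $\phi$ has infinite slope at zero, select link flows and individual route flows can be computed to $b$ binary digits in time polynomial in $b$ and the input size. If the slope is finite, it is #P-hard to approximate a select link flow within 2% of the total demand, even on acyclic networks with BPR costs. Hence, unless P = NP, such a rule is tractable exactly when it never leaves empty a route that some UE route flow uses. Among Tsallis entropies with positive rational exponent, the Shannon entropy is the threshold: smaller exponents are tractable, and larger ones, including least squares, are hard.

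Keywords: traffic assignment; user equilibrium; maximum entropy; select link analysis; computational complexity

## 1 Introduction

The user-equilibrium traffic assignment problem usually determines the link flow but not the route flow. Applications such as *select link analysis*, which splits the flow on a link by origin-destination (OD) pair, therefore need a rule that picks one UE route flow. The standard rule maximizes entropy (Rossi, McNeil & Hendrickson 1989).

Lu & Nie (2010, Theorem 5) showed that many other rules are also stable. Suppose the link cost function is continuous, and strictly monotone in the flow. Then the UE route flow maximizing any continuous objective that is strictly concave in the route flow depends continuously on the demand and the cost parameters. They offered this theorem as a guide for choosing objectives, and recommended the entropy partly because it can be computed. This raises the question of which other stable rules can be computed. The difficulty is that the number of UE routes can be exponential in the size of the network.

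We study the objectives that are separable over routes in the way the entropy is. Call a continuous, strictly concave function $\phi:[0,1]\to\mathbb R$ with $\phi(0)=0$ a *kernel*, and put

$$F(d,q)=\sum_{w\in\mathcal W}d_w\sum_{p\in\mathcal P_w}\phi(q_p/d_w).\tag{1}$$

Here $d_w$ is the demand of OD pair $w$, $\mathcal P_w$ is its route set, and $q_p$ is the flow on route $p$. Every kernel gives a stable rule. The Shannon kernel is $\phi_1(s)=-s\ln s$. It is the limit as $\alpha\to1$ of the Tsallis kernels $\phi_\alpha(s)=(s-s^\alpha)/(\alpha-1)$, $\alpha>0$. The kernel $\phi_2$ gives weighted least squares.

The Shannon case is well understood. Its route flows factor over links, so the problem reduces to link variables (Dial 1971, Akamatsu 1997, Bar-Gera & Boyce 1999), and practical methods exist (Bar-Gera 2006, Li et al. 2024). Singh & Vishnoi (2014) and Straszak & Vishnoi (2019) compute maximum entropy distributions on general combinatorial families by minimizing a dual function with a counting oracle. We follow their dual approach. Agrawal, Wang & Ye (2008) proved that maximum entropy is #P-hard on permutations, where counting is itself hard. Counting UE routes is easy, so any hardness here must come from the objective.

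Much less is known about other kernels. Mensch & Blondel (2018) showed that the entropy is the only separable regularizer for which node-by-node smoothing agrees with smoothing over whole paths. This excludes one algorithm, but does not determine the complexity. Models that allow zero flows have used link-level regularization (Leleux et al. 2020, Yao & Zhang 2026) or implicit route enumeration (Nagae 2026). Counting the paths of bounded length in an acyclic network is #P-complete, though approximable (Mihalák, Šrámek & Widmayer 2013). We know of no earlier polynomial algorithm or hardness theorem for selection by (1) with a non-Shannon kernel.

The paper has three aims: 1) to give a polynomial algorithm for kernels with infinite slope at zero that meet a regularity condition; 2) to prove that kernels with finite slope and a power-law expansion at zero are #P-hard even to approximate; 3) to deduce that these two cases cover all semialgebraic kernels with rational coefficients. In this class, the easy rules are those that load every usable route, and the hard rules are those that can discard routes.

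Section 2 shows the two mechanisms on an example. Section 3 contains the theorems and proofs, and Section 4 discusses their scope.

## 2 An illustrative example

### 2.1 Justification

Call a pair of parallel links, one *upper* and one *lower*, a *diamond*. Consider one OD pair joined by $n$ diamonds in series, with both links of every diamond in use. All $2^n$ routes then have equal cost. A route is identified with the set $S\subseteq\{1,\dots,n\}$ of diamonds in which it takes the upper link. For a vector $\lambda$ we write $\lambda(S)=\sum_{i\in S}\lambda_i$.

### 2.2 Results

Table 1 takes $n=2$, a demand of 1000, and a flow of 200 on each upper link.

Table 1: Route flows selected by three kernels

| Kernel | $S=\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ | Form of $q_S$ |
|---|---|---|---|---|---|
| $\phi_{1/2}$ | 659.4 | 140.6 | 140.6 | 59.4 | $(\mu+\lambda(S))^{-2}$ |
| $\phi_1$ | 640 | 160 | 160 | 40 | $e^{-\mu-\lambda(S)}$ |
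| $\phi_2$ | 600 | 200 | 200 | 0 | $(\mu-\lambda(S))_+$ |

The last column gives the optimality conditions for general $n$, with multipliers $\mu$ and $\lambda$. Only the second form factors over the diamonds. The first, however, is a mixture of forms that do:

$$\sum_S(\mu+\lambda(S))^{-2}=\int_0^\infty\theta e^{-\theta\mu}\prod_{i=1}^n(1+e^{-\theta\lambda_i})\,d\theta .$$

In the third form, the used routes are the solutions of the knapsack inequality $\lambda(S)<\mu$.

Neither observation is a proof. The multipliers are not part of the input, and knapsack solutions can be counted approximately, whereas we will show that even a rough approximation of the selected flow is hard.

## 3 Complexity analysis

Theorem 4 below gives the algorithm and Theorem 7 the hardness result. Corollary 8 combines them.

The kernel is fixed throughout, and constants in $O(\cdot)$ depend only on it. Running times count bit operations. A number is *moderate* if it is at most $2^P$, where $P$ is polynomial in the input size and the requested number $b$ of digits. Multiplying an error by a moderate factor thus costs only polynomially many extra digits. Hardness refers to polynomial-time Turing reductions.

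### 3.1 Notation and formulation

The network has $m$ links, and parallel links are allowed. Routes are simple paths. With $\Lambda$ and $\Delta$ the OD-route and link-route incidence matrices, let

$$H(d,x)=\{q\ge0\mid \Lambda q=d,\ \Delta q=x\}.$$

An *instance* consists of a network, its OD pairs, and rational vectors of demands $d>0$, link flows $x$ and link costs $c\ge0$. We require that every directed cycle has positive cost, that $H(d,x)$ is nonempty, and that its members use only least-cost routes. Thus $x$ is a UE link flow for any cost function that takes the value $c$ at $x$. The least-cost routes of $w$ form the set $\mathcal R_w$ of all routes of an acyclic subnetwork, which shortest path calculations identify.

Let $q^*$ be the unique maximizer of $F(d,\cdot)$ on $H(d,x)$. The *select link flow* of OD pair $w$ on link $a$ is

$$x_a^w=\sum_{p\in\mathcal P_w,\ p\ni a}q_p^* .$$

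Write $\phi'(0)$ for the right derivative at zero, which may be $+\infty$. It has a simple meaning.

**Proposition 1.** *We have $\phi'(0)=+\infty$ if and only if, in every instance, $q^*$ is positive on every route that is used by some member of $H(d,x)$.*

*Proof.* Suppose $\phi'(0)=+\infty$ and $q_p^*=0<q_p$ for some $q\in H(d,x)$. Move from $q^*$ to $(1-h)q^*+hq$. The gain on $p$, divided by $h$, tends to infinity as $h\downarrow0$. By concavity the loss on the other routes is at most a constant times $h$. This contradicts optimality.

Suppose $\phi'(0)<\infty$. In Section 2 take $n=2$, unit demand, and a flow $e$ on each upper link. The objective is $\phi(y)+2\phi(e-y)+\phi(1-2e+y)$, where $y\in[0,e]$ is the flow on $\{1,2\}$. For $e\le1/4$ its right derivative at zero is at most $\phi'(0)-2\phi'_-(e)+\phi'_+(1/2)$. This tends to $\phi'_+(1/2)-\phi'(0)<0$ as $e\downarrow0$. So $y=0$ is selected for small $e$. □

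### 3.2 Kernels with infinite slope

Define the conjugate function

$$g(t)=\max_{0\le s\le1}\,[\phi(s)-ts],\qquad t\in\mathbb R,$$

and let $\psi(t)$ be the maximizer. Then $g$ is convex and nonnegative, and $g'=-\psi$. The function $\psi$ is continuous and nonincreasing, and tends to 1 as $t\to-\infty$. We call $\phi$ *regular* if the following conditions hold.

**(R1)** There are $C,\kappa>0$ and an integer $r\ge2$ such that, for all $s,s'\in[0,1]$,

$$|\phi(s)-\phi(s')|\le C|s-s'|^{1/r},\qquad \phi\Big(\frac{s+s'}2\Big)-\frac{\phi(s)+\phi(s')}2\ge\kappa|s-s'|^r .$$

**(R2)** At rational points, $g$ can be computed within $2^{-b}$ in polynomial time.

**(R3)** $\phi'(0)=+\infty$, and for some integer $T\ge1$ the restriction of $g$ to $(T,\infty)$ extends to a bounded holomorphic function on $\{\operatorname{Re}z>T\}$.

For a regular kernel $\psi$ is positive everywhere. Since $g\ge0$ and $\phi\le C$, we also have $\psi(t)\le C/t$ for $t>0$.

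The first lemma replaces the integral of Section 2 by a finite sum. Approximation by sums of exponentials is a familiar device for power functions; see Beylkin & Monzón (2010).

**Lemma 2.** *Let $\phi$ be regular. Consider an acyclic network with one OD pair and rational link lengths, in which every route $p$ has length $t_p\ge3T$. Then $\sum_pg(t_p)$ can be computed within $2^{-b}$ in polynomial time.*

*Proof.* Pass to reduced lengths with respect to the distances from the origin, and put the distance to the destination on a new initial link. The link lengths $\ell_a$ are now nonnegative. The route lengths are unchanged, and lie in $[3T,\bar t\,]$ with $\bar t=\sum_a\ell_a$. The number of routes is moderate. It therefore suffices to approximate $g$ on this interval, within a given $\varepsilon$ with $1/\varepsilon$ moderate, by a function whose sum over routes we can compute.

Put $\sigma_j=2T(1.05)^j$ and $I_j=[\sigma_j,\sigma_{j+3}]$. We use $j=0,\dots,J$, where $J$ is the least index with $\sigma_{J+1}\ge\bar t$. The interval $I_j$ has length at most $\sigma_j/4$, and its distance from the line $\operatorname{Re}z=T$ is at least $\sigma_j/2$. Cauchy's estimate gives $|g^{(D)}|/D!=O((2/\sigma_j)^D)$ on $I_j$. Hence interpolation at $D$ equally spaced points has error $O(2^{-D})$ there. Errors in the interpolated values are magnified by at most $D^{D}$. By (R2) we can thus compute rational polynomials $P_j$ with $|g-P_j|\le\varepsilon/2$ on $I_j$. Let $B$ be a moderate bound for all the functions $|g|+|P_j|$ on $[3T,\bar t\,]$.

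Let $W_j(t)$ be the probability of at least $M/2$ successes in $M$ independent trials with success probability $2^{-t/\sigma_j}$. Put $\varepsilon_1=e^{-M/2000}$. Hoeffding's inequality gives $W_j(t)\ge1-\varepsilon_1$ for $t\le\sigma_{j-1}$, and $W_j(t)\le\varepsilon_1$ for $t\ge\sigma_{j+1}$. So the functions $\chi_j=W_{j+2}-W_{j+1}$ are nonnegative, and $\chi_j\le\varepsilon_1$ outside $I_j$. Their sum $W_{J+2}-W_1$ lies in $[1-2\varepsilon_1,1]$ on $[3T,\bar t\,]$. On that interval $\tilde g=\sum_j\chi_jP_j$ therefore satisfies

$$|g-\tilde g|\le\sum_j\chi_j|g-P_j|+\Big(1-\sum_j\chi_j\Big)|g|\le\frac\varepsilon2+(J+3)B\varepsilon_1 .$$

A polynomially large $M$ makes the right side at most $\varepsilon$.

The function $\tilde g$ is a combination, with moderate rational coefficients, of polynomially many terms $t^k2^{-\theta t}$. In each term $k$ is polynomially bounded and $\theta\ge0$ is rational. Fix $\theta$, and let $Z_v^k$ be the sum of $t^k2^{-\theta t}$ over the lengths $t$ of all paths from node $v$ to the destination. Then

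$$Z_v^k=\sum_{a=(v,v')}2^{-\theta\ell_a}\sum_{i=0}^k\binom ki\ell_a^{\,k-i}Z_{v'}^i .$$

Round each factor $2^{-\theta\ell_a}$ to a dyadic number in $[0,1]$, and evaluate the recursion exactly in reverse topological order. The error is at most the rounding error times $m\bar t^{\,k}$ times the number of routes, which is a moderate factor. □

For $\lambda\in\mathbb R^m$ let $\lambda(p)=\sum_{a\in p}\lambda_a$. Define

$$G_w(\lambda)=\max_s\sum_{p\in\mathcal R_w}[\phi(s_p)-s_p\lambda(p)],\tag{2}$$

where $s$ ranges over the probability vectors on $\mathcal R_w$, and let $s^w(\lambda)$ be the maximizer. We assume $|\mathcal R_w|\ge2$, since the flow of an OD pair with one least-cost route can be subtracted from $x$. In the rest of this subsection $N=\sum_w|\mathcal R_w|$, which is moderate.

**Lemma 3.** *Let $\phi$ be regular. For rational $\lambda$, the value $G_w(\lambda)$ can be computed within $2^{-b}$ in polynomial time.*

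*Proof.* The function $h(\mu)=\mu+\sum_pg(\mu+\lambda(p))$ is convex and $N$-Lipschitz, and $h\ge G_w(\lambda)$. Equality holds at any $\mu^*$ with $\sum_p\psi(\mu^*+\lambda(p))=1$. Such a point exists by the properties of $\psi$.

Let $\ell_1\le\ell_2\le\cdots$ be the route lengths under $\lambda$. The bound $\psi(t)\le C/t$ gives $\mu^*\le CN-\ell_1$. Fix integer constants $k$ and $T_0$ with $k\psi(3T)>1$ and $\psi(-T_0)>1/2$.

If there are fewer than $k$ routes, then $\mu^*\ge-T_0-\ell_2$, and we evaluate $h$ term by term.

Otherwise $\mu^*\ge3T-\ell_k$, since the $k$ shortest routes cannot have total share above 1. List these $k$ routes by dynamic programming, and evaluate their terms directly. Classify each remaining route by its shortest initial segment that is not an initial segment of a listed route. There are at most $km$ classes, and each is the route set of an acyclic network. For $\mu\ge3T-\ell_k$, Lemma 2 applies to each class, with $\mu$ placed on an initial link.

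In both cases we can evaluate $h$ on an interval of moderate length that contains $\mu^*$. Ternary search then finds the minimum value. Approximate evaluations suffice: if values are known within $\varepsilon$, convexity shows that each step raises the minimum over the retained interval by at most $2\varepsilon$. □

We use two published results.

- If an integer matrix $A$ has $N$ columns and all subdeterminants at most $\Theta$ in absolute value, and $\{q\mid Aq\le v'\}$ is nonempty, then every solution of $Aq\le v$ is within $N\Theta\|v-v'\|_\infty$ of that set in the maximum norm (Cook et al. 1986, Theorem 5).
- Suppose a convex function on $\mathbb R^m$ can be evaluated to any precision in polynomial time. Then one can find, in time also polynomial in $\log R$ and $\log(1/\varepsilon)$, a rational point whose value is at most $\varepsilon$ plus the minimum over $[-R,R]^m$ (Grötschel, Lovász & Schrijver 1988, Theorem 4.3.13, applied to a slightly larger cube).

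**Theorem 4.** *Let $\phi$ be regular. For any instance, each select link flow $x_a^w$, and the flow $q_p^*$ on any specified route, can be computed within $2^{-b}$ in time polynomial in the size of the instance and $b$.*

*Proof.* Let $Y$ be the set of nonnegative flows on least-cost routes that meet the demand, and let $F^*=F(d,q^*)$. Define the convex function

$$D(\lambda)=\max_{q\in Y}\,[F(d,q)+\langle\lambda,x-\Delta q\rangle]=\langle\lambda,x\rangle+\sum_wd_wG_w(\lambda).$$

By the minimax theorem,

$$\min_{\|\lambda\|_\infty\le R}D(\lambda)=\max_{q\in Y}\,[F(d,q)-R\|\Delta q-x\|_1].\tag{3}$$

Take $q\in Y$ and put $v=\|\Delta q-x\|_1$. The subdeterminants of the system defining $H(d,x)$ are at most $(m+|\mathcal W|)!$. The first cited result and (R1) therefore give $F(d,q)\le F^*+C'v^{1/r}$ with $C'$ moderate. If $R\ge C'^{\,r}\varepsilon^{1-r}$, then $C'v^{1/r}-Rv\le\varepsilon$ for all $v\ge0$, so (3) is at most $F^*+\varepsilon$. By Lemma 3 and the second cited result, we can compute $\lambda$ with $D(\lambda)\le F^*+2\varepsilon$.

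By the midpoint inequality in (R1), a probability vector $s$ falls short of the maximum in (2) by at least

$$2\kappa\sum_p|s_p-s_p^w(\lambda)|^r.\tag{4}$$

Apply this to the shares of $q^*$. Since $\Delta q^*=x$, we obtain

$$2\kappa\sum_wd_w\sum_p|q_p^*/d_w-s_p^w(\lambda)|^r\le D(\lambda)-F^*\le2\varepsilon .$$

As $N$ and $1/\min_wd_w$ are moderate, a moderate $1/\varepsilon$ puts the route flow $(d_ws^w(\lambda))_w$ within $2^{-b-1}$ of $q^*$ in the $\ell_1$ norm.

It remains to compute $y(\lambda)=\sum_{p\ni a}s_p^w(\lambda)$. Let $\lambda'$ be $\lambda$ with $\lambda_a$ increased by $h>0$. From (2),

$$y(\lambda')\le\frac{G_w(\lambda)-G_w(\lambda')}h\le y(\lambda).$$

The vector $s^w(\lambda')$ falls short of the maximum in (2) at $\lambda$ by at most $h$. So (4) gives $|y(\lambda)-y(\lambda')|\le N(h/2\kappa)^{1/r}$. Lemma 3, applied with a moderate $1/h$, now yields $x_a^w$.

Finally, a route outside $\mathcal R_w$ has zero flow. For $p\in\mathcal R_w$, add a separate copy of $p$ that starts at a new origin and ends at the destination. From each copied node, add copies of the other outgoing links, leading into the original subnetwork. The routes and their lengths are unchanged, and the last link of the copy is used by $p$ alone. The same difference quotient gives $q_p^*$. □

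### 3.3 Kernels with finite slope

In this subsection we assume the following.

**(F)** For some rational $\alpha>1$ and some $\gamma,c_1>0$, we have $\phi(s)=\phi'(0)s-c_1s^\alpha+O(s^{\alpha+\gamma})$ as $s\downarrow0$, with $\phi'(0)$ finite.

Put $\beta=1/(\alpha-1)$. Let $\ell_1,\dots,\ell_n$ be positive integers with sum $L$, and now let $N=2^n$.

The reduction uses three groups of travelers. The first is large, and imposes prices proportional to $\ell_i$ on a chain of diamonds. The second responds to these prices, and its response encodes a subset-sum count. The third is nearly indifferent, and reveals whether that response lies above or below a threshold. The next lemma describes the first group.

**Lemma 5.** *Let $V(v)$ be the minimum of $\frac1\alpha\sum_S\rho_S^\alpha$ over the probability vectors $\rho$ on subsets of $\{1,\dots,n\}$ that satisfy $\sum_{S\ni i}\rho_S=\frac12-v_i$ for all $i$. If $\|v\|_1\le1/(4\alpha)$, then*

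$$N^{\alpha-1}V(v)=\frac1\alpha+2(\alpha-1)\|v\|_2^2+O(\|v\|_1^3).$$

*Proof.* Let $\mathbb E$ be the average over $S$. Put $\chi_i(S)=-1$ if $i\in S$ and $\chi_i(S)=1$ otherwise. With $X=N\rho$, we minimize $\mathbb EX^\alpha/\alpha$ subject to $X\ge0$, $\mathbb EX=1$ and $\mathbb EX\chi_i=2v_i$.

Let $f=2\sum_iv_i\chi_i$. Then $|f|\le2\|v\|_1$ and $\mathbb Ef=0$, and every feasible $X$ satisfies $\mathbb EXf=\mathbb Ef^2=4\|v\|_2^2$. The feasible choice $X=1+f$ and Taylor's formula give the upper bound.

For the lower bound, put $\alpha'=\alpha/(\alpha-1)$ and $U=1+(\alpha-1)f\in[\frac12,\frac32]$. Young's inequality and Taylor's formula give

$$\frac{\mathbb EX^\alpha}\alpha\ge\mathbb EXU-\frac{\mathbb EU^{\alpha'}}{\alpha'}=1+(\alpha-1)\mathbb Ef^2-\frac1{\alpha'}-\frac{\alpha-1}2\mathbb Ef^2+O(\|v\|_1^3),$$

which is the claimed expression. □

Now take rational numbers $t\ge1$ and $\xi\in[1/(N+1),1/2]$, and put $\tau=\xi^{\alpha-1}/t\le1$. Let $p$ range over the subsets $S$ and one further symbol $*$, with $\ell(*)=0$. For a probability vector $s=(s_p)$ define

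$$J(s)=\sum_p\Big[\frac{s_p^\alpha}\alpha+\tau\ell(p)s_p\Big].$$

Let $z^\circ$ be the coordinate $s_*$ of the minimizer of $J$.

**Lemma 6.** *Assume (F), and let $\varepsilon\le1/N$ be a power of two. From $\ell,t,\xi,\varepsilon$ one can construct in polynomial time*

*(i) an instance with two origins and one destination, and*

*(ii) an instance with total demand below 16,*

*each with a distinguished OD pair $w$ and link $a$, as follows. Put $z'=x_a^w/d_w$ in (i) and $z'=x_a^w$ in (ii). Then*

$$z^\circ\ge\xi+\varepsilon/2\ \Rightarrow\ z'\le0.1,\qquad z^\circ\le\xi-\varepsilon/2\ \Rightarrow\ z'\ge0.9.\tag{5}$$

*Both networks are acyclic, and in both $x$ is the UE link flow for BPR cost functions.*

*Proof.* Adding a linear function to $\phi$, or multiplying it by a positive constant, does not change $q^*$. So we may assume $\phi(s)=-s^\alpha/\alpha+O(s^{\alpha+\gamma})$ on $[0,1]$.

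*Step 1: streams.* A *stream* of volume $\sigma$ is a part of the demand of an OD pair that leaves its origin through a private chain of $K\ge1$ diamonds. Every link of this access chain is given the flow $\sigma/2$. The rest of a route, after the access chain, is its *continuation*.

Exchanging the two links of an access diamond preserves $H(d,x)$ and $F$. By uniqueness, $q^*$ spreads the flow of each continuation evenly over the $2^K$ ways through the access chain. We consider only route flows that do so. Suppose a stream of OD pair $w$ divides among its continuations according to a probability vector $s$. Its contribution to $-F$ is

$$\omega\Big[\frac1\alpha\sum_ps_p^\alpha+O(2^{-\gamma K})\Big],\qquad\omega=\sigma^\alpha(d_w2^K)^{1-\alpha}.\tag{6}$$

The length $K$ thus controls the weight $\omega$.

*Step 2: the first instance.* Join nodes $0,1,\dots,n$ by $n$ diamonds. Add a node $u$, a link from $u$ to $0$, and a *bypass* from $u$ to $n$. The destination is $n$. There are three streams. Stream $k$ has access length $K_k$ and weight $\omega_k$.

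| Stream | Origin | Access chain ends at | Volume | Shares |
|---|---|---|---|---|
| 1 | $o$ | $0$ | $1$ | $\rho$ |
| 2 | $o$ | $u$ | $\delta$ | $s$ |
| 3 | $o'$ | $u$ | $\varepsilon\delta$ | $s'$ |

The continuations are the subsets $S$ and, for streams 2 and 3, the bypass $*$. Write $z=s_*$ and $z'=s'_*$. The distinguished OD pair is $(o',n)$, and the distinguished link is the bypass.

Give the bypass the flow $\delta(\xi+\varepsilon/2)$, and the upper link of diamond $i$ the flow $\frac12-\eta\ell_i$. The small numbers $\delta$ and $\eta$ are chosen in Step 3. Conservation determines the other link flows. The constraints of $H(d,x)$ become

$$z+\varepsilon z'=\xi+\varepsilon/2,\tag{7}$$

$$\sum_{S\ni i}\rho_S=\tfrac12-\eta\ell_i-\delta y_i,\qquad y_i=\sum_{S\ni i}(s_S+\varepsilon s'_S)\in[0,2].\tag{8}$$

For small $\delta$ and $\eta$, every pair $(s,s')$ satisfying (7) has a $\rho$ satisfying (8).

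*Step 3: parameters.* Let $\zeta$ be a small power of two, fixed in Step 4, and put $\delta=\zeta^3$. Define

$$\eta^*=\frac{\tau\omega_2}{4(\alpha-1)N^{1-\alpha}\omega_1\delta}.$$

This number depends on $K_1$ and $K_2$ only through $K_1-K_2$. Raising that difference by one multiplies it by $2^{\alpha-1}$. We make four choices in turn.

1. Choose $K_1-K_2$ so that $\zeta^2\le\eta^*\le2^\alpha\zeta^2$.
2. Choose a rational $\eta$ with $|\eta/\eta^*-1|\le\zeta$.
3. Raise $K_1$ and $K_2$ together until $\omega_12^{-\gamma K_1}\le\zeta\omega_2$ and $2^{-\gamma K_2}\le\zeta$.
4. Choose $K_3$ so that $\omega_3\le\zeta\omega_2$.

If $1/\zeta$ is moderate, all three lengths are polynomially bounded, and the choices can be made in polynomial time.

*Step 4: the selected flow.* Fix $(s,s')$ and minimize over $\rho$. Apply Lemma 5 with $v=\eta\ell+\delta y$. Since $n\le L$, we have

$$\|v\|_2^2=\eta^2\|\ell\|_2^2+2\eta\delta\,[\langle\ell,y\rangle+O(L\zeta)],\qquad\|v\|_1^3=\eta\delta\cdot O(L^3\zeta).$$

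By the choice of $\eta$, stream 1 therefore contributes a constant plus $\omega_2[\tau\langle\ell,y\rangle+O(L^3\zeta)]$. Adding streams 2 and 3 by (6) gives

$$\frac1{\omega_2}\min_\rho(-F)=\text{constant}+J(s)+\varepsilon\tau\sum_S\ell(S)s'_S+O(L^3\zeta),\tag{9}$$

uniformly over the pairs $(s,s')$ that satisfy (7).

Constraint (7) confines $z$ to the interval $[\xi-\varepsilon/2,\xi+\varepsilon/2]$. Let $\hat s$ minimize $J$ under this restriction, and put $\hat z=\hat s_*$. By convexity, $\hat z$ is the point of the interval nearest to $z^\circ$. We can complete $\hat s$ to a solution of (7) with an $s'$ supported on $*$ and $\emptyset$. For this pair the sum in (9) vanishes, and for any pair it is nonnegative. Hence the selected flow has $J(s)\le J(\hat s)+O(L^3\zeta)$.

The midpoint convexity gap of $z^\alpha$ on $[0,1]$ is at least a positive constant times $|z-\hat z|^{\max(\alpha,2)}$, and the other terms of $J$ are convex. It follows that

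$$|z-\hat z|^{\max(\alpha,2)}=O(L^3\zeta).$$

Choose a moderate $1/\zeta$ for which Lemma 5 applies and this estimate gives $|z-\hat z|\le\varepsilon/10$. Then (7) yields (5).

*Step 5: the second instance.* We attach a network that magnifies the small flow of stream 3. Its three-hub structure is that of the three-way transportation problems whose expressive power was shown by De Loera & Onn (2006).

Add hubs $h_1,h_2,h_3$. Redirect the bypass to $h_1$, and add a link from $n$ to $h_2$. Let $2^{j_0}\varepsilon\delta=1$, and add destinations $Z$, $P_0,\dots,P_{j_0}$, and $Q_j,R_j$ for $0\le j<j_0$. Every stream now has its own origin. Streams 1, 2 and 3 have destinations $n$, $Z$ and $P_0$, respectively.

A *wire* $(k,l;X\to Y)$ of size $\sigma$ consists of a new node with links to $h_k$ and $h_l$, and two streams of volume $\sigma$ whose access chains end at that node. One stream is bound for $X$ and the other for $Y$. For each $0\le j<j_0$ add six wires of size $2^j\varepsilon\delta$:

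$$\begin{array}{lll}(1,3;P_j\to Q_j),&(1,2;Q_j\to P_{j+1}),&(2,3;Q_j\to Z),\\(3,2;P_j\to R_j),&(1,2;R_j\to P_{j+1}),&(3,1;R_j\to Z).\end{array}$$

Add a last wire $(1,2;P_{j_0}\to Z)$ of size 1. Link a hub to a destination whenever a stream bound for that destination can reach the hub.

The new links get the flows of a nominal pattern. In it, stream 2 sends the share $\xi$ through $h_1$, while stream 3 and all wire streams split equally between their two hubs. The total demand is at most $1+\delta+\varepsilon\delta+12(1-\varepsilon\delta)+2<16$.

Consider any feasible flow and a wire $(k,l;X\to Y)$. The two links leaving its node have fixed flows, so its two streams deviate from the nominal pattern by opposite amounts. Let its *value* $\nu$ be the excess flow through $h_k$ of the stream bound for $Y$. With $e_1,e_2,e_3$ the unit vectors, the wire changes the vector of flows from the hubs into $Y$ by $\nu(e_k-e_l)$. It changes that into $X$ by the opposite vector. By (7), streams 2 and 3 act as a wire $(1,2;Z\to P_0)$ of value $\nu_0=\varepsilon\delta(z'-\frac12)$.

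The changes must cancel at every destination. Each of $P_j,Q_j,R_j$ with $j<j_0$ has two outgoing wires, with linearly independent vectors. Moreover,

$$\begin{aligned}e_1-e_2&=(e_1-e_3)+(e_3-e_2),\\e_1-e_3&=(e_1-e_2)+(e_2-e_3),\\e_3-e_2&=(e_1-e_2)+(e_3-e_1).\end{aligned}$$

So if the wires entering $P_j$ have total value $\nu_j$, all six wires of stage $j$ have value $\nu_j$, and $\nu_{j+1}=2\nu_j$. The last wire thus has value $2^{j_0}\nu_0=z'-\frac12$.

Conversely, these values are feasible for every $z'\in[0,1]$. Each is at most half the size of its wire in absolute value. Cancellation at $Z$ follows from cancellation at the other destinations, because the changes sum to zero.

The feasible triples $(\rho,s,s')$ are therefore those of Step 2. Repeat Step 3 with the new demands, and make the access chains of the wire streams so long that their total weight is at most $\zeta\omega_2$. Then (9), and hence (5), hold as before. In the last wire, the stream bound for $Z$ sends exactly $z'$ along the link to $h_1$. These are the distinguished OD pair and link.

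*Step 6: costs.* Both networks are acyclic, and all link flows are positive. Number the nodes in topological order, and give a link $a$ from node $i$ to node $j$ the cost $c_a=j-i$. All routes of an OD pair then have equal cost. The BPR function with capacity $x_a$ and free flow time $c_a/1.15$ takes the value $c_a$ at $x_a$. So $x$ is the UE link flow for these functions. □

**Theorem 7.** *Assume (F). The following problems are #P-hard, even on acyclic networks with BPR costs:*

*(i) approximating the share $x_a^w/d_w$ within $1/3$, with two origins and one destination;*

*(ii) approximating the select link flow $x_a^w$ within $\frac1{50}\sum_{w'}d_{w'}$.*

*Proof.* Either approximation estimates the number $z'$ of Lemma 6 within $1/3$. By (5), an estimate of at least $1/2$ certifies $z^\circ<\xi+\varepsilon/2$, and a smaller estimate certifies $z^\circ>\xi-\varepsilon/2$. We first use these certificates to evaluate

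$$\Gamma(t)=\sum_S(1-\ell(S)/t)_+^\beta\in[1,N].$$

The minimizer of $J$ has the form $s_p=(\mu-\tau\ell(p))_+^\beta$, with $z^\circ=\mu^\beta$. Hence $\Phi(z^\circ)=1$, where

$$\Phi(z)=z+\sum_S(z^{\alpha-1}-\tau\ell(S))_+^\beta .$$

The function $\Phi$ is increasing on $[0,1]$. It is Hölder continuous there with exponent $\theta=\min(\beta,1/\beta)$ and constant $O(N)$. By the choice of $\tau$, we have $\Phi(\xi)=\xi/\xi^*$, where

$$\xi^*=\frac1{1+\Gamma(t)}\in\Big[\frac1{N+1},\frac12\Big].$$

The two certificates thus imply $\xi^*\le\xi+O(N\varepsilon^\theta)$ and $\xi^*\ge\xi-O(N\varepsilon^\theta)$, respectively. Since $\xi^*$ does not depend on $\xi$, bisection on $\xi$ computes $\xi^*$, and so $\Gamma(t)$, to $b$ digits with polynomially many queries.

We can now evaluate $\Omega(t)=t^\beta\Gamma(t)=\sum_S(t-\ell(S))_+^\beta$ at any rational $t\ge1$. Let $B\ge2$ be an integer, let $k=\lfloor\beta\rfloor+1$, and let $0<h\le1/(2k)$. Then

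$$h^{-\beta}\sum_{j=0}^k(-1)^j\binom kj\,\Omega(B+h-jh)=\#\{S\mid\ell(S)=B\}+O(Nh^{k-\beta}).\tag{10}$$

Indeed, a set with $\ell(S)>B$ contributes nothing, and a set with $\ell(S)=B$ contributes exactly 1. A set with $\ell(S)\le B-1$ contributes $h^{-\beta}$ times a $k$th difference of $y^\beta$ at points $y\ge1/2$, where the $k$th derivative is bounded. A moderate $1/h$ makes the error in (10) less than $1/4$, so we obtain the count exactly.

Finally, take a bipartite graph with $n$ edges and vertices $0,1,2,\dots$. Give the edge $\{i,j\}$ the integer $(n+1)^i+(n+1)^j$, and let $B$ be the sum of $(n+1)^i$ over all vertices. No carries occur in base $n+1$, so the sets with $\ell(S)=B$ are the perfect matchings. Counting these is #P-hard (Valiant 1979). □

The proof also covers minimization of the unweighted sum $\sum_pq_p^2$. For that objective (6) holds, up to a common factor, with $\alpha=2$, with $d_w$ replaced by 1, and with no error term.

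### 3.4 The dichotomy

Call a kernel *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities with rational coefficients. This includes rational powers, rational functions, and piecewise combinations of them. We use three standard facts; see Bochnak, Coste & Roy (1998).

- *Tarski–Seidenberg.* Projections of sets of this kind are of the same kind.
- *Łojasiewicz.* If $f_1,f_2$ are continuous and semialgebraic on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^r\le C|f_1|$ for some $r$ and $C$.
- *Puiseux.* For small $s>0$, a semialgebraic function of $s$ is a convergent series in integer powers of some root $s^{1/k}$, with finitely many negative powers.

**Corollary 8.** *Let $\phi$ be a semialgebraic kernel or the Shannon kernel. If $\phi'(0)=+\infty$, the conclusion of Theorem 4 holds. If $\phi'(0)<\infty$, the conclusion of Theorem 7 holds. In particular, for rational $\alpha>0$, selection by $\phi_\alpha$ is polynomial if $\alpha\le1$ and #P-hard to approximate if $\alpha>1$.*

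*Proof.* The Shannon kernel is regular with $r=2$, since $g(t)=e^{-1-t}$ for $t\ge-1$ and $g(t)=-t$ otherwise.

Let $\phi$ be semialgebraic with $\phi'(0)=+\infty$. Both inequalities in (R1) follow from the Łojasiewicz inequality on $[0,1]^2$, the second because the midpoint gap vanishes only at $s=s'$. By Tarski–Seidenberg, the epigraph of $g$ is described by a fixed Boolean combination of rational polynomial inequalities. Bisection on the interval $[0,C+|t|]$ then gives (R2).

For large $t$, the function $g$ is a convergent series in $t^{-1/k}$. It has no growing terms, because $g$ is nonnegative and nonincreasing. With the principal branch of the root, this series is bounded and holomorphic on $\{\operatorname{Re}z>T\}$ for large $T$. This gives (R3).

Let $\phi$ be semialgebraic with $\phi'(0)<\infty$. Its expansion at zero has no exponent below 1. By strict concavity there is a nonlinear term, and the first such term has a negative coefficient. This is (F). □

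## 4 Discussion

We return to Table 1. The zero in its last row is the visible sign of hardness. By Proposition 1 and Corollary 8, a semialgebraic rule is hard exactly when it produces such an avoidable zero on some instance, and is polynomial otherwise. The factorization in the second row is not needed for tractability, as the first row shows. The entropy is therefore one of many computable stable rules, but within the Tsallis family it has the largest tractable exponent, unless P = NP.

The algorithm uses the costs only to identify the least-cost subnetworks, and reads only polynomially many digits of $x$. It therefore also applies to an irrational UE link flow, provided those subnetworks and digits are available. It relies on the ellipsoid method, and we make no claim about its practical speed.

The hardness result is a worst-case statement about data written in binary. Its instances contain exponentially small flows, and in Theorem 7(i) the distinguished OD pair itself has a very small demand. Theorem 7(ii) removes the latter restriction by using more OD pairs. We have not determined whether an error proportional to the total demand remains hard with a bounded number of OD pairs, or when all data have few digits.

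Finally, the dichotomy concerns objectives of the form (1). It does not classify kernels that are neither regular nor satisfy (F). Nor does it restrict objectives defined on OD-specific link flows, which have only polynomially many variables. A modeler who wants a rule that is efficient and can leave usable routes empty could look there.
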